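# Exact Error of Support Vector Machines Regression and a Sharp Comparison with Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Support vector machines regression (SVMR) replaces the quadratic loss of least square regression (LSR) by the ε-insensitive loss. We determine how much accuracy this can cost. For additive noise with a symmetric density, we prove that SVMR is asymptotically linear and obtain its mean squared error up to a factor $1+o(1)$. This holds for every Mercer kernel, every input distribution and every target in the reproducing kernel Hilbert space, with no capacity or moment condition. It extends to rougher targets and to other convex Lipschitz losses. If the noise has finite variance, then for a suitable tube width SVMR with $m$ samples is asymptotically at least as accurate as optimally tuned LSR with $2m/3$ samples. If only a fraction $\nu_0$ of the samples may be support vectors, $2/3$ becomes $2\nu_0^2/3$. These constants are best possible.

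**Keywords** Support vector machines regression · Regularization · Reproducing kernel Hilbert spaces · Bahadur representation · Relative efficiency

**Mathematics Subject Classification** 68T05 · 62G08 · 62G20

## 1 Introduction

Support vector machines regression (SVMR) [20] is used in place of regularized least square regression (LSR) because its solutions are sparse and resist outliers. Tong, Chen and Peng [18] pointed out that its accuracy was far less well understood than that of LSR, and proved a learning rate for it. An upper bound on a rate cannot tell how the two algorithms compare on a given problem. In this paper, we compute the error of SVMR to first order and make that comparison.

Let $X$ be a compact subset of $\mathbb R^n$ and $\rho_X$ a probability measure on it. Shrinking $X$ if necessary, we suppose that $X$ is the support of $\rho_X$. The samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are independent copies of
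$$y=f^*(x)+\xi,\qquad x\sim\rho_X, \tag{1.1}$$
where $\xi$ is independent of $x$ and has an even density $p$. No regularity of $p$ is required. We put $\sigma^2=\mathbb E\xi^2\le\infty$ and $\nu(t)=\mathrm{Prob}\{|\xi|>t\}$. The norm and inner product of $L^2_{\rho_X}$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and integrals over $X$ are taken against $\rho_X$.

Let $K\not\equiv0$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. For an even, convex, 1-Lipschitz loss $V$, consider the scheme
$$f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV\big(y_i-f(x_i)\big)+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$
SVMR is the case of the ε-insensitive loss function (ILF) $V(t)=(|t|-\varepsilon)_+$. The LSR estimator $f^{\rm LS}_{\mathbf z,\lambda}$ is defined in the same way with $t^2$ in place of $V(t)$. The errors of the two optimally regularized algorithms are
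$$\mathcal S_\varepsilon(m):=\inf_{\lambda>0}\mathbb E\|f_{\mathbf z,\lambda}-f^*\|^2,\qquad \mathcal L(m):=\inf_{\lambda>0}\mathbb E\|f^{\rm LS}_{\mathbf z,\lambda}-f^*\|^2 .$$

Write the Mercer expansion as $K(x,x')=\sum_j\mu_je_j(x)e_j(x')$, with $\mu_j>0$ and $\{e_j\}$ orthonormal in $L^2_{\rho_X}$. Set
$$f_\lambda:=\sum_j\frac{\mu_j}{\mu_j+\lambda}\langle f^*,e_j\rangle e_j,\qquad \mathcal B(\lambda):=\|f_\lambda-f^*\|^2,\qquad \mathcal N(\lambda):=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2 .$$
Our first result, Theorem 4.1, applies to every $K$, every $\rho_X$ and every $f^*\in\mathcal H_K$. For SVMR with $a=-\nu'(\varepsilon)>0$ it gives
$$\mathbb E\|f_{\mathbf z,a\lambda/2}-f^*\|^2=(1+o(1))\Big\{\mathcal B(\lambda)+\frac{\nu(\varepsilon)}{a^2}\frac{\mathcal N(\lambda)}m\Big\} \tag{1.3}$$
whenever $\lambda\to0$ and $\mathcal N(\lambda)/(m\lambda)\to0$. Our second result, Theorem 4.2, states that if $\sigma^2<\infty$, there is an $\varepsilon$, depending on the noise only, with
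$$\mathcal S_\varepsilon(m)\le(1+o(1))\,\mathcal L(\lfloor 2m/3\rfloor),\qquad \mathcal S_\varepsilon(m)\le\big(\tfrac32+o(1)\big)\mathcal L(m). \tag{1.4}$$
Neither constant can be improved. In particular, SVMR inherits every rate that LSR attains on such a problem.

Learning rates for ILF and related losses were obtained in [1, 18, 19, 21], under capacity conditions together with variance-expectation or noise conditions. Recently, Kalogridis [9] treated general convex losses, including ILF, without assuming symmetry. His bound is in order of probability, and its variance term involves $\sup_x\sum_j\mu_je_j(x)^2/(\mu_j+\lambda)$, which can be of much larger order than $\mathcal N(\lambda)$. The idea that a penalized M-estimator behaves like least squares applied to pseudo-observations goes back to Cox [5]; see also [14]. Those papers concern splines and smooth losses. Exact errors for support vector regression have been computed for Gaussian features whose number is proportional to $m$ [4, 13, 15]. For the quadratic loss, a formula like (1.3) is proved in [11] under two-sided power decay of $\mu_j$ and a condition on $e_j$. We know of no earlier version of (1.3) for a nonsmooth loss and a general kernel.

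The factor $\nu(\varepsilon)/a^2$ is familiar from the estimation of a location parameter, where [16] optimized it for particular densities. The limiting fraction of support vectors was studied in [17]. The model for (1.4) is the bound $0.864$ of Hodges and Lehmann [8] for the Wilcoxon test.

Section 2 studies the loss near the target function and selects the tube width. Section 3 states the assumptions and an error decomposition. The main results are proved in Sect. 4.

## 2 Target Function and Tube Width

Let $\psi$ be the mean of the left and right derivatives of $V$. For $\Delta>0$, define the Moreau envelope $V_\Delta(t):=\min_u\{V(u)+(t-u)^2/(2\Delta)\}$. It is even, convex and 1-Lipschitz, and its derivative $\psi_\Delta$ is $1/\Delta$-Lipschitz. With $V_0:=V$ and $\psi_0:=\psi$, we have the standard relation
$$\alpha\in\partial V_\Delta(t)\iff\alpha\in\partial V(t-\Delta\alpha). \tag{2.1}$$
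In particular, $\psi(t-2\Delta)\le\psi_\Delta(t)\le\psi(t+2\Delta)$. Put
$$\Phi_\Delta(u):=\mathbb E\{V_\Delta(\xi-u)-V_\Delta(\xi)\}.$$
This function is even and convex and vanishes at $0$, so it is nonnegative. The excess risk of $f$ is $\int\Phi_0(f-f^*)$. Hence $f^*$ is a target function for all the losses considered here.

**Definition 2.1** The loss $V$ has *curvature* $a>0$ if $\mathbb E\psi(\xi)^2>0$ and $\Phi_\Delta(u)/u^2\to a/2$ as $(\Delta,u)\to(0,0)$. Its *effective variance* is then $\tau^2:=\mathbb E\psi(\xi)^2/a^2$.

**Proposition 2.1** *Let $F$ be the distribution function of $\xi$.*

(i) *If $F'(\varepsilon)$ exists and is positive, ILF has curvature $a=2F'(\varepsilon)$, and $\tau^2=\nu(\varepsilon)/a^2$.*

(ii) *If $\nu(k)<1$, the Huber loss, given by $\psi(t)=\max\{-1,\min\{1,t/k\}\}$, has curvature $(1-\nu(k))/k$.*

(iii) *If $p$ is bounded and continuous, any $V$ with $\int p\,d\psi>0$ has curvature $\int p\,d\psi$.*

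*Proof* For $0<s<1$, let $\varepsilon(s):=\inf\{t\ge0:\psi(t)>s\}\in[0,\infty]$. By (2.1), $\psi_\Delta(t)=\int_0^1\mathbf 1\{t>\varepsilon(s)+s\Delta\}\,ds$ for almost all $t>0$. So for $u>0$,
$$\Phi_\Delta'(u)=\int_0^1\big\{F(\varepsilon(s)+s\Delta+u)-F(\varepsilon(s)+s\Delta-u)\big\}\,ds. \tag{2.2}$$
Dominated convergence gives (iii). For ILF we have $\varepsilon(s)\equiv\varepsilon$, and for $\Delta>0$ the integral (2.2) also equals
$$\frac1\Delta\int_{-u}^u\big\{F(\varepsilon+\Delta+t)-F(\varepsilon+t)\big\}\,dt. \tag{2.3}$$
Expand $F$ at $\varepsilon$, in (2.2) if $\Delta\le u$ and in (2.3) if $u<\Delta$. In both cases $\Phi'_\Delta(u)=(2F'(\varepsilon)+o(1))u$, which proves (i). For the Huber loss $\varepsilon(s)=ks$, so (2.3) holds with $(0,k+\Delta)$ in place of $(\varepsilon,\Delta)$. This gives (ii). □

A given tube width may be arbitrarily bad, since $p$ may vanish near it. The next theorem shows that good widths always exist.

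**Theorem 2.1** *Let $\sigma^2<\infty$ and $0<\nu_0\le1$. For all $\varepsilon$ in a set of positive Lebesgue measure, ILF has a curvature and*
$$\nu(\varepsilon)\le\nu_0,\qquad \tau^2\le\frac{3\sigma^2}{2\nu_0^2}. \tag{2.4}$$

*Proof* The function $\chi:=\sqrt\nu$ is continuous, and it is locally absolutely continuous on the interval where it is positive. If $\chi(\varepsilon)>0$ and $\chi'(\varepsilon)\ne0$, Proposition 2.1 gives
$$\tau^2=\frac1{4\chi'(\varepsilon)^2}. \tag{2.5}$$
Choose $t_0\ge0$ with $\nu(t_0)=\nu_0$, and let $c:=\nu_0/\sqrt{6\sigma^2}$. Every $\varepsilon>t_0$ with $\chi(\varepsilon)>0$ and $|\chi'(\varepsilon)|\ge c$ satisfies (2.4). Suppose these points form a null set. Then $\chi(t_0+t)>\sqrt{\nu_0}-ct$ for $0<t<\sqrt{\nu_0}/c$, and
$$\sigma^2=\int_0^\infty2t\,\nu(t)\,dt>\int_0^{\sqrt{\nu_0}/c}2t(\sqrt{\nu_0}-ct)^2\,dt=\frac{\nu_0^2}{6c^2}=\sigma^2,$$
which is impossible. □

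*Remark* For the triangular density, $\tau^2=3\sigma^2/2$ for every $\varepsilon$ inside the support. For Gaussian noise the best value of $\sigma^2/\tau^2$ is about $0.81$. For uniform noise this ratio is unbounded.

We record three consequences of Definition 2.1. By convexity and the Lipschitz property, there are constants $c_0>0$ and $L\ge a$ such that, for all small $\Delta$ and all $u$,
$$c_0\min\{u^2,|u|\}\le\Phi_\Delta(u)\le Lu^2. \tag{2.6}$$
Hence, for each $\zeta>0$, there is $C_\zeta$ with
$$|\Phi_\Delta(u)-au^2/2|\le u^2\{\zeta+C_\zeta(\Delta+|u|)\}. \tag{2.7}$$
Since $\psi$ is bounded and almost surely continuous at $\xi$, we may also suppose that
$$\omega(t):=\mathbb E\{\psi(\xi+t)-\psi(\xi-t)\}^2\le\zeta+C_\zeta t,\qquad t\ge0. \tag{2.8}$$

## 3 Definitions and Assumptions

We use one assumption on the target, one on the loss, and one on the parameter $\lambda=\lambda(m)$.

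**A1** For some $0<\gamma\le1$, we have $\kappa^2:=\sup_x\sum_j\mu_j^\gamma e_j(x)^2<\infty$ and $f^*=\sum_jf^*_je_j$ with $\sum_j(f^*_j)^2\mu_j^{-\gamma}<\infty$.

**A2** The loss $V$ has curvature $a>0$.

**A3** As $m\to\infty$, $\lambda\to0$ and $\mathcal N(\lambda)/(m\lambda^\gamma)\to0$.

Assumption A1 holds with $\gamma=1$ whenever $f^*\in\mathcal H_K$. Smaller $\gamma$ admit targets outside $\mathcal H_K$. For instance, take a Sobolev kernel on a smooth domain and an input density bounded above and below. Then A1 holds for every target of Sobolev smoothness greater than $n/2$ [7]. By Hölder's inequality and dominated convergence, A1 implies
$$\|h\|_\infty\le\kappa\|h\|_K^\gamma\|h\|^{1-\gamma}\quad(h\in\mathcal H_K),\qquad \mathcal B(\lambda)=o(\lambda^\gamma)\quad(\lambda\to0). \tag{3.1}$$

From here to the end of the proof of Theorem 4.1, we assume A1–A3 and take $m$ large. Write
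$$\hat f:=f_{\mathbf z,a\lambda/2},\qquad R:=\mathcal B(\lambda)+\frac{\tau^2\mathcal N(\lambda)}m,\qquad N:=mR,\qquad \eta:=\frac{\kappa^2}{m\lambda^\gamma}.$$
Then $N$ is bounded away from zero and $\eta N\to0$. In particular, $\eta\to0$.

The usual localization arguments measure complexity by $\sum_j\mu_j/(\mu_j+\lambda)$. For a general kernel this is too large, because of the small eigenvalues. We therefore separate those eigenvalues, as is done for least squares in [2]. The diagonal of their Gram matrix will be absorbed exactly into the loss, which becomes a Moreau envelope. A similar effect is known in high-dimensional robust regression [6]. The off-diagonal part will be bounded in terms of $\mathcal N(\lambda)$ alone.

Fix an integer $A\ge8$ and put $\theta:=a/(320LA^2)$. Constants $C$ depend on neither $m$ nor $A$. The symbols $O,o,O_P,o_P$ refer to $m\to\infty$ with $A$ fixed, and $Y=O_2(N)$ means $\mathbb EY^2=O(N^2)$.

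**Definition 3.1** Let $\mathcal H_1:=\mathrm{span}\{e_j:\mu_j>\theta\lambda\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_1$. Put
$$b:=\Pi f_\lambda-f^*,\qquad k_x:=\sum_j\frac{\mu_j}{\mu_j+\lambda}e_j(x)e_j,\qquad G_x:=\frac1{am\lambda}\sum_{\mu_j\le\theta\lambda}\mu_je_j(x)e_j .$$
Let $G$ be the matrix $(G_{x_i}(x_j))_{i,j\le m}$, let $\Delta_i:=G_{ii}$, and let $\Gamma$ be $G$ with its diagonal replaced by zeros. For $v\in\mathbb R^m$, put $q_v:=\sum_iv_iG_{x_i}$.

The function $k_x$ represents evaluation at $x$ for the inner product $\langle f,h\rangle_\lambda:=\langle f,h\rangle+\lambda\langle f,h\rangle_K$. The following bounds come from the expansions, the inequality $\min\{1,\mu/\lambda\}\le(\mu/\lambda)^\gamma$, and the Schwarz inequality:
$$\|k_x\|_\lambda^2\le m\eta,\qquad \int\|k_x\|^2=\mathcal N(\lambda),\qquad \int\|\Pi k_x\|_\lambda^2\le\frac{2\mathcal N(\lambda)}\theta, \tag{3.2}$$
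$$|G_x(x')|\le\frac\eta a,\qquad m\|G_x\|^2\le C\eta,\qquad m^2\int\|G_x\|^2\le\frac{4\mathcal N(\lambda)}{a^2}\le CN, \tag{3.3}$$
$$m\|q_v\|^2\le\frac\theta a\,v\cdot Gv,\qquad \|q_v\|_\infty^2\le\frac\eta a\,v\cdot Gv, \tag{3.4}$$
$$\|f_\lambda-\Pi f_\lambda\|^2\le\theta^2\mathcal B(\lambda),\qquad \|b\|^2\le4\mathcal B(\lambda),\qquad \|b\|_\infty\to0. \tag{3.5}$$
For the last limit, note that the $j$th coefficient of $b$ is at most $|f_j^*|$ in modulus and tends to zero, and use A1.

**Definition 3.2** With $\xi_i=y_i-f^*(x_i)$, let $s_i:=\psi_{\Delta_i}(\xi_i)$ and
$$\phi_i(t):=V_{\Delta_i}(\xi_i-t)-V_{\Delta_i}(\xi_i)+s_it.$$
For $u\in\mathbb R^m$, put $H(u):=\sum_i\phi_i(u_i)$ and $\bar H(u):=\max\{H(u),H(-u)\}$. Let $H^*(v)=\sum_i\phi_i^*(v_i)$ be the convex conjugate of $H$.

Each $\phi_i$ depends only on the $i$th sample. It is convex, nonnegative and 2-Lipschitz, and $\phi_i(0)=0$. Hence $\phi_i^*\ge0=\phi_i^*(0)$, and $\bar H(tu)$ is nondecreasing in $t\ge0$. Given $x_i$, the variable $s_i$ is symmetric and $\phi_i(t)$ has mean $\Phi_{\Delta_i}(t)$. On $[-t,t]$, the Lipschitz constant of $\phi_i$ is at most
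$$\ell_i(t):=\psi(\xi_i+t+2\Delta_i)-\psi(\xi_i-t-2\Delta_i),\qquad \mathbb E(\ell_i(t)^2|x_i)\le\omega(t+2\eta/a). \tag{3.6}$$
Fenchel's inequality and the bound $\phi_i(t)\le t^2/(2\Delta_i)$ give, for $t>0$,
$$|v\cdot u|\le\frac{H^*(v)+\bar H(tu)}t,\qquad \sum_i\Delta_iv_i^2\le2H^*(v). \tag{3.7}$$

For a function $h$, we write $\mathbf h:=(h(x_i))_{i=1}^m$. We also put $g_0:=\frac1{am}\sum_is_i\Pi k_{x_i}$. Our error decomposition is the following.

**Proposition 3.1** *Let $g:=\Pi(\hat f-f_\lambda)$. There is $\beta\in\mathbb R^m$ such that*
$$\hat f-f^*=b+g+q_s-q_\beta,\qquad \beta\in\partial H(w),\quad\text{where } w:=\mathbf b+\mathbf g+\Gamma s-\Gamma\beta, \tag{3.8}$$
*and, for all $h\in\mathcal H_1$,*
$$\beta\cdot\mathbf h+am\lambda\langle g,h\rangle_K=am\langle b,h\rangle+am\langle g_0,h\rangle_\lambda. \tag{3.9}$$

*Proof* The optimality condition for (1.2) is $am\lambda\hat f=\sum_i\alpha_iK(x_i,\cdot)$ with $\alpha_i\in\partial V(y_i-\hat f(x_i))$. Hence $\hat f-\Pi\hat f=q_\alpha$. Put $\beta:=s-\alpha$. Then the first identity holds, and $y_i-\hat f(x_i)=\xi_i-w_i-\Delta_i\alpha_i$. By (2.1), $\alpha_i\in\partial V_{\Delta_i}(\xi_i-w_i)$, that is, $\beta_i\in\partial\phi_i(w_i)$.

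For $h\in\mathcal H_1$, we have $\alpha\cdot\mathbf h=am\lambda\langle f_\lambda+g,h\rangle_K$ and $s\cdot\mathbf h=am\langle g_0,h\rangle_\lambda$. Since $\lambda\langle f_\lambda,h\rangle_K=-\langle b,h\rangle$, subtraction gives (3.9). □

The samples with $\alpha_i\neq0$ are the *support vectors*.

## 4 Main Results

We first bound the terms of (3.8), then derive the exact error, and finally compare it with that of LSR. Throughout, $r_1,\dots,r_m$ are independent random signs, independent of the samples.

We need the contraction principle [10, Theorem 4.12] with an offset, in the spirit of [12].

**Lemma 4.1** *Let $\{h_t\}$ be a nonrandom family of functions, $\{c_t\}$ nonrandom numbers, and $I\subseteq\{1,\dots,m\}$. For $i\in I$, let $\varphi_i$ be a function depending only on the $i$th sample. Suppose that $\varphi_i(0)=0$ and that $\varphi_i$ has Lipschitz constant $\ell_i$, possibly random, on an interval containing $0$ and all $h_t(x_i)$. Then for $k=1,2$,*
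$$\mathbb E\Big[\sup_t\Big\{\sum_{i\in I}\big(\varphi_i(h_t(x_i))-\mathbb E\varphi_i(h_t(x_i))\big)-c_t\Big\}\Big]_+^k\le\mathbb E\Big[\sup_t\Big\{2\sum_{i\in I}r_i\ell_ih_t(x_i)-c_t\Big\}\Big]_+^k .$$

*Proof* Symmetrization gives the bound with $\varphi_i(h_t(x_i))$ in place of $\ell_ih_t(x_i)$. We replace these terms one at a time, conditioning on everything except $r_i$. Let $d_t$ collect the other terms, and put
$$U_\pm:=\sup_t\{d_t\pm2\varphi_i(h_t(x_i))\},\qquad W_\pm:=\sup_t\{d_t\pm2\ell_ih_t(x_i)\}.$$
The Lipschitz property gives $U_++U_-\le W_++W_-$. Together with $\varphi_i(0)=0$, it also gives $\max U_\pm\le\max W_\pm$. So $\Psi(U_+)+\Psi(U_-)\le\Psi(W_+)+\Psi(W_-)$ for every convex nondecreasing $\Psi$. □

We also use a standard moment inequality [10, Theorem 6.20]. If $U_i$ are independent symmetric vectors in a Hilbert space, with $|U_i|^2\le M$ and $\sum_i\mathbb E|U_i|^2\le M$, then $\mathbb E|\sum_iU_i|^{2k}\le C_kM^k$ for every $k\ge1$. Let $v$ be one of $s$, $r$, $(\psi(\xi_i))_i$, with any fixed set of coordinates replaced by zeros. By (3.2) and (3.3), all moments of
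$$\frac mN\|q_v\|^2,\qquad \frac1{mN}\Big\|\sum_iv_i\Pi k_{x_i}\Big\|_\lambda^2,\qquad \frac1{mN}\Big\|\sum_iv_ik_{x_i}\Big\|^2 \tag{4.1}$$
are $O(1)$. For fixed $x$, (3.3) also gives $\mathbb Eq_v(x)^2\le m\|G_x\|^2$ and $\mathbb Eq_v(x)^4\le C\eta\, m\|G_x\|^2$. Hence
$$m\mathbb E\|q_v\|^2\le CN,\qquad m\mathbb E\int|q_v|^3\le C\sqrt\eta\,N. \tag{4.2}$$

Finally, write $H_I(q):=\sum_{i\in I}\phi_i(q(x_i))$. If the random function $q$ is independent of the samples indexed by $I$, then (2.6) and $\phi_i(t)\le2|t|$ give
$$\mathbb EH_I(q)\le Lm\mathbb E\|q\|^2,\qquad \mathbb EH_I(q)^2\le\mathbb E(Lm\|q\|^2)^2+4m\mathbb E\|q\|^2. \tag{4.3}$$

The next estimate is the one that removes all conditions on the eigenvalues.

**Proposition 4.1** *There is a random variable $Y=O_2(N)$ such that, for all $v\in\mathbb R^m$,*
$$\bar H(2A\Gamma v)\le H^*(v)+Y,\qquad v\cdot Gv\le4H^*(v)+Y. \tag{4.4}$$
*If $v$ is any random vector with $H^*(v)=O_P(N)$, then (4.4) holds for it with $o_P(N)$ in place of $Y$. Moreover, $\bar H(2A\Gamma s)=O_2(N)$.*

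*Proof* We decouple as in [3]. Let $I$ be a uniformly random subset of $\{1,\dots,m\}$, and let $v^I$ be $v$ with the coordinates in $I$ set to zero. Then $(\Gamma v)_i=4\mathbb E_I[\mathbf 1\{i\in I\}q_{v^I}(x_i)]$, so by convexity
$$H(\pm2A\Gamma v)\le\mathbb E_IH_I(\pm8Aq_{v^I}). \tag{4.5}$$
For $v=s$, (4.1) and (4.3) now give the last assertion.

Fix $I$ and condition on the samples outside $I$. We need only consider $v$ with $H^*(v)<\infty$. For each such fixed $v$, let $M_I(v)$ be the conditional mean of $H_I(\pm8Aq_{v^I})$. By (2.6), (3.4) and the choice of $\theta$,
$$M_I(v)\le64LA^2m\|q_{v^I}\|^2\le\tfrac15\,v^I\cdot Gv^I.$$
Define
$$Y_I^\pm:=\sup_v\big\{H_I(\pm8Aq_{v^I})-M_I(v)-\tfrac14H^*(v^I)\big\}\ge0,$$
and let $Z:=\sum_{i\in I}r_iG_{x_i}$. By the symmetry of $G$, we have $\sum_{i\in I}r_iq_{v^I}(x_i)=\sum_{j\notin I}v_jZ(x_j)$. Lemma 4.1 therefore bounds the second moment of $Y_I^\pm$ by that of
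$$\sup_v\sum_{j\notin I}\big\{32Av_jZ(x_j)-\tfrac14\phi_j^*(v_j)\big\}=\tfrac14H_{I^c}(128AZ). \tag{4.6}$$
The function $Z$ is independent of the samples outside $I$. So (4.1) and (4.3) give $Y_I^\pm=O_2(N)$, uniformly in $I$. Put $Y:=2\mathbb E_I(Y_I^++Y_I^-)$.

By (3.7), $v\cdot\Gamma v\le H^*(v)+\bar H(2A\Gamma v)$, and so
$$\mathbb E_I\,v^I\cdot Gv^I=\tfrac14v\cdot\Gamma v+\tfrac12\sum_i\Delta_iv_i^2\le\tfrac54H^*(v)+\tfrac14\bar H(2A\Gamma v).$$
Inserting these bounds into (4.5), we get
$$\bar H(2A\Gamma v)\le\tfrac12H^*(v)+\tfrac1{20}\bar H(2A\Gamma v)+\tfrac12Y.$$
This proves the first inequality of (4.4). The second follows from $v\cdot Gv\le3H^*(v)+\bar H(2A\Gamma v)$.

For the refinement, fix $M>0$ and suppose that $Y\le MN$ and $H^*(v)\le MN$. Applying (4.4) to $v^I$ gives $v^I\cdot Gv^I\le5MN$ for every $I$. We may thus repeat the argument with the suprema defining $Y_I^\pm$ restricted by this condition, which involves only the samples outside $I$. On the restricted set, (3.4) gives
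$$\|8Aq_{v^I}\|_\infty\le t:=8A\sqrt{5M\eta N/a}\to0.$$
So the Lipschitz constant $2$ may be replaced by $\ell_i(t)$, and $Z$ in (4.6) by $\frac12\sum_{i\in I}r_i\ell_i(t)G_{x_i}$. Now $m\mathbb E\|Z\|^2\le C\omega(t+2\eta/a)N=o(N)$. By (4.3), the restricted version of $Y$ has mean $o(N)$. Since $M$ is arbitrary, the refinement follows. □

This yields a first bound, of the right order but without the constant. Put $\varrho(h):=\|h\|_\lambda/\sqrt R$ and $\bar\gamma:=(2+2\gamma)/(2+\gamma)\in(1,2)$.

**Proposition 4.2** *We have $H^*(\beta)=O_2(N)$ and $\mathbb E\varrho(g)^{2\bar\gamma}=O(1)$. The variables $\|\hat f-f^*\|^2/R$ are uniformly integrable.*

*Proof* For $h\in\mathcal H_1$, let
$$Q(h):=m\int\min\{h^2,|h|\}+m\lambda\|h\|_K^2.$$
Abbreviate $\bar Q=Q(h)/N$ and $\varrho=\varrho(h)$. Then $\varrho^2\le\bar Q(1+\|h\|_\infty)$, and (3.1) gives $\|h\|_\infty\le\sqrt{\eta N}\,\bar Q^{\gamma/2}\varrho^{1-\gamma}$. Once $\eta N\le1$, it follows that $\varrho^2\le2\bar Q$ or $\varrho^{1+\gamma}\le2\bar Q^{1+\gamma/2}$. In either case,
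$$\varrho(h)^{\bar\gamma}\le1+2Q(h)/N. \tag{4.7}$$
Since $\bar\gamma>1$, Young's inequality shows that
$$\sup_{h\in\mathcal H_1}\{NZ\varrho(h)-cQ(h)\}=O_2(N) \tag{4.8}$$
for every constant $c>0$ and every random variable $Z\ge0$ whose moments are all $O(1)$.

Let $c_1:=c_0/18$. By (2.6), $\mathbb EH(\mathbf h/3)\ge2c_1\{Q(h)-m\lambda\|h\|_K^2\}$ for each fixed $h\in\mathcal H_1$. Also,
$$\sum_ir_ih(x_i)\le NZ\varrho(h),\qquad Z:=(mN)^{-1/2}\Big\|\sum_ir_i\Pi k_{x_i}\Big\|_\lambda .$$
Lemma 4.1, (4.1) and (4.8) therefore give $\sup_h\{\mathbb EH(\mathbf h/3)-H(\mathbf h/3)-c_1Q(h)\}=O_2(N)$. Taking $h=g$, we obtain
$$c_1Q(g)\le H(\mathbf g/3)+2c_1m\lambda\|g\|_K^2+O_2(N). \tag{4.9}$$

Let $w^0:=\mathbf b+\Gamma s$, so that $w=\mathbf g+w^0-\Gamma\beta$. Convexity, (4.3) and Proposition 4.1 give $\bar H(8w^0)=O_2(N)$. Since $\beta\in\partial H(w)$, we have
$$W:=\beta\cdot w=H(w)+H^*(\beta).$$
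By (3.7) with $t=8$ and by (4.4), $W\le\beta\cdot\mathbf g+\frac38W+O_2(N)$. Combining this with (3.9) for $h=g$, we find
$$\tfrac58W+am\lambda\|g\|_K^2\le NZ'\varrho(g)+O_2(N),\qquad Z':=a(\|b\|+\|g_0\|_\lambda)/\sqrt R.$$
All moments of $Z'$ are $O(1)$. On the other hand, convexity and (4.4) give
$$3H(\mathbf g/3)\le H(w)+H(-w^0)+H(\Gamma\beta)\le W+O_2(N).$$
With (4.9), these bounds yield $Q(g)+W\le CNZ'\varrho(g)+O_2(N)$. By (4.8), $Q(g)+W=O_2(N)$, and (4.7) gives the first two assertions.

By (3.4) and (4.4), $m\|q_\beta\|^2=O_2(N)$. So (3.8) and (4.1) show that $\|\hat f-f^*\|^2/R$ is bounded in $L^{\bar\gamma}$, which implies uniform integrability. □

To find the constant, we approximate $H$ by a quadratic form. Split $\{1,\dots,m\}$ into $A^2$ blocks $I_l$ whose sizes differ by at most one. Let $b_l:=b+q_{s^{I_l}}$, which is independent of the samples in $I_l$. For $h\in\mathcal H_1$, define $u(h)\in\mathbb R^m$ by
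$$u(h)_i:=b_l(x_i)+h(x_i),\qquad i\in I_l .$$

**Proposition 4.3** *For $t\in\{1,2\}$ and each fixed $M>0$,*
$$\sup_{h\in\mathcal H_1,\ \varrho(h)\le M}\Big|H\big(tu(h)\big)-\frac{at^2}2\sum_l|I_l|\,\|b_l+h\|^2\Big|=o_P(N).$$

*Proof* It is enough to treat one block $I_l$. We condition on the samples outside it. By (3.2), all the functions $h$ in question satisfy $\|h\|_\infty\le\delta:=M\sqrt{\eta N}\to0$. By (3.5) and (4.2),
$$m\mathbb E\|b_l\|^2\le CN,\qquad m\mathbb E\int|b_l|^3=o(N),\qquad m\int|h|^3\le\delta M^2N. \tag{4.10}$$
So (2.7) shows that the conditional mean of $H_{I_l}(t(b_l+h))$ is $\frac{at^2}2|I_l|\,\|b_l+h\|^2+o_P(N)$, uniformly in $h$.

It remains to bound the deviation from this mean. Let $\ell_i:=\ell_i(2|b_l(x_i)|+2\delta)$. By (3.6) and (2.8), after enlarging $C_\zeta$,
$$\mathbb E(\ell_i^2\,|\,x_i,b_l)\le\zeta+C_\zeta(|b_l(x_i)|+\delta+\eta).$$
At $h=0$, the mean square deviation is at most $4m\mathbb E[\ell_i^2b_l(x_i)^2]$. By (4.10) this is $o(N)$, and hence $o(N^2)$.

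For the increments, apply Lemma 4.1 to $\varphi_i(u)=\pm\{\phi_i(tb_l(x_i)+tu)-\phi_i(tb_l(x_i))\}$. These functions are $2\ell_i$-Lipschitz on $[-\delta,\delta]$. For each sign, the expected supremum is at most
$$4M\sqrt R\;\mathbb E\Big\|\sum_{i\in I_l}r_i\ell_i\Pi k_{x_i}\Big\|_\lambda\le4M\sqrt N\,\big(\mathbb E\,\ell_i^2\|\Pi k_{x_i}\|_\lambda^2\big)^{1/2}.$$
By (3.2) and the Schwarz inequality,
$$\mathbb E\,\ell_i^2\|\Pi k_{x_i}\|_\lambda^2\le(\zeta+o(1))\frac{CN}\theta+C_\zeta\Big(\mathbb E\|b_l\|^2\cdot m\eta\,\frac{CN}\theta\Big)^{1/2}.$$
The last term is $O(\sqrt\eta\,N)$, and $\zeta$ is arbitrary. So the expected supremum is $o(N)$. □

We can now prove the first main result.

**Theorem 4.1** *Under Assumptions* A1, A2 *and* A3,
$$\mathbb E\Big\|f_{\mathbf z,a\lambda/2}-f_\lambda-\frac1{am}\sum_{i=1}^m\psi(\xi_i)k_{x_i}\Big\|^2=o(R),\qquad R=\mathcal B(\lambda)+\frac{\tau^2\mathcal N(\lambda)}m. \tag{4.11}$$
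*Consequently,*
$$\mathbb E\|f_{\mathbf z,a\lambda/2}-f^*\|^2=(1+o(1))R.$$
*The expected excess risk is $(a/2+o(1))R$. For ILF, the fraction of support vectors tends to $\nu(\varepsilon)$ in probability.*

*Proof* Write $w=u(g)+d$, where $d:=d'-\Gamma\beta$ and
$$d_i':=\sum_{j\in I_l\setminus\{i\}}s_jG_{x_j}(x_i),\qquad i\in I_l.$$
Each $d'_i$ is independent of $\xi_i$ and has at most $m/A^2$ terms. By (2.6) and (3.3), $\mathbb E\bar H(2Ad')\le CN$. Also $m\mathbb E\|g_0\|^2\le CN$. Hence
$$\Lambda:=\bar H(2Ad')+\sum_l|I_l|\,\|b_l+g_0\|^2$$
satisfies $\mathbb E\Lambda\le CN$, with $C$ independent of $A$.

Put $h:=g-g_0$ and $S:=\Lambda+m\|h\|^2$. By Proposition 4.2 and (4.1), $\varrho(g)$, $\varrho(g_0)$ and $H^*(\beta)/N$ are $O_P(1)$. Propositions 4.3 and 4.1 therefore give
$$H(2u(g))\le CS+o_P(N),\qquad \bar H(Ad)\le\tfrac12\Lambda+\tfrac12H^*(\beta)+o_P(N).$$
By Fenchel's inequality,
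$$H^*(\beta)\le\beta\cdot w\le\tfrac12\{H^*(\beta)+H(2u(g))\}+\tfrac1A\{H^*(\beta)+\bar H(Ad)\}.$$
As $A\ge8$, it follows that $H^*(\beta)\le CS+o_P(N)$. Choose $\beta'\in\partial H(u(g))$. Then $H^*(\beta')\le\beta'\cdot u(g)\le H(2u(g))$. So (3.7) with $t=A$ yields
$$|(\beta-\beta')\cdot d|\le CS/A+o_P(N). \tag{4.12}$$

The subgradient inequalities at $w$ and at $u(g)$ are
$$H(u(g_0))\ge H(w)-\beta\cdot(\mathbf h+d),\qquad H(w)\ge H(u(g))+\beta'\cdot d.$$
Add them, and apply Proposition 4.3 and (4.12). Since $b_l-b$ is orthogonal to $\mathcal H_1$, we get
$$\beta\cdot\mathbf h\ge am\langle b+g_0,h\rangle+\frac{am}2\|h\|^2-\frac{CS}A-o_P(N).$$
But (3.9) says that $\beta\cdot\mathbf h=am\langle b+g_0,h\rangle-am\lambda\|h\|_K^2$. Hence $m\|h\|^2\le CS/A+o_P(N)$. For $A$ large enough, the term $m\|h\|^2$ in $S$ can be absorbed on the left. Using also (3.4) and the refined form of (4.4), we obtain
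$$m\|h\|^2+m\|q_\beta\|^2\le C\Lambda/A+o_P(N). \tag{4.13}$$

Let $f^{\rm lin}:=f_\lambda+\frac1{am}\sum_i\psi(\xi_i)k_{x_i}$. By (3.8),
$$\hat f-f^{\rm lin}=h-q_\beta+(\Pi f_\lambda-f_\lambda)+\frac1{am}\sum_i(s_i-\psi(\xi_i))k_{x_i}+\sum_is_i\Big(G_{x_i}-\frac{k_{x_i}-\Pi k_{x_i}}{am}\Big).$$
The last three terms have mean squared norms at most
$$\theta^2\mathcal B(\lambda),\qquad \omega(2\eta/a)\frac{\mathcal N(\lambda)}{a^2m},\qquad \theta^2\frac{\mathcal N(\lambda)}{a^2m},$$
respectively. For the third we used $\frac\mu\lambda-\frac\mu{\mu+\lambda}=\frac\mu\lambda\cdot\frac\mu{\mu+\lambda}$. By (4.13) and Markov's inequality, for every $\zeta>0$,
$$\limsup_{m\to\infty}\mathrm{Prob}\{\|\hat f-f^{\rm lin}\|^2>\zeta R\}\le\frac C{A\zeta}.$$
The left side does not depend on $A$, so it is zero. By Proposition 4.2 and (4.1), $\|\hat f-f^{\rm lin}\|^2/R$ is uniformly integrable. This proves (4.11). The formula for the error follows because $\mathbb E\|f^{\rm lin}-f^*\|^2=R$.

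For the remaining claims, note that $\|b+g-q_\beta\|_\infty=o_P(1)$ and $\|b+g-q_\beta\|^2=O_P(R)$. This follows from (3.2), (3.4), (3.5), (4.4) and Proposition 4.2. Together with (3.8) and (4.2), it gives $\int|\hat f-f^*|^3=o_P(R)$. Then (2.6), (2.7) and uniform integrability give the excess risk.

Also $\mathbb Eq_s(x_i)^2\le C\eta$. So for each $t>0$, the fraction of indices with $|\hat f(x_i)-f^*(x_i)|>t$ tends to zero in probability. For ILF, any other sample is a support vector if $|\xi_i|>\varepsilon+t$, and is not one if $|\xi_i|<\varepsilon-t$. The law of large numbers and the continuity of $\nu$ finish the proof. □

We turn to the comparison with LSR. From now on $\lambda$ is no longer tied to A3. For $t>0$, define
$$\mathcal R(t):=\inf_{\lambda>0}\{\mathcal B(\lambda)+t\mathcal N(\lambda)\}.$$
This function is nondecreasing, and $\mathcal R(ct)\le c\mathcal R(t)$ for $c\ge1$. Under A1, $\mathcal R(t)\to0$ as $t\to0$.

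**Lemma 4.2** *Assume* A1 *and $f^*\ne0$. There is a sequence $\lambda_0=\lambda_0(m)$ satisfying* A3 *with $m\mathcal B(\lambda_0)=o(\mathcal N(\lambda_0))$. For each $t>0$, there is a sequence $\lambda$ satisfying* A3 *with*
$$\mathcal B(\lambda)+t\mathcal N(\lambda)/m=(1+o(1))\mathcal R(t/m).$$

*Proof* The functions $\mathcal B$ and $\mathcal N$ are positive and continuous, $\mathcal B$ increases and $\mathcal N$ decreases. Define $\lambda_0$ by $\mathcal N(\lambda_0)/m=\sqrt{\lambda_0^\gamma\mathcal B(\lambda_0)}$. Then $\lambda_0\to0$, and by (3.1),
$$\frac{\mathcal N(\lambda_0)}{m\lambda_0^\gamma}=\frac{m\mathcal B(\lambda_0)}{\mathcal N(\lambda_0)}=\sqrt{\frac{\mathcal B(\lambda_0)}{\lambda_0^\gamma}}\to0 .$$
Since $\mathcal N$ decreases, restricting the infimum in $\mathcal R(t/m)$ to $\lambda\ge\lambda_0$ changes it by a factor $1+o(1)$. Near-minimizers in this range tend to zero, because $\mathcal R(t/m)\to0$. So they satisfy A3. □

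**Proposition 4.4** *Assume* A1, *$f^*\neq0$ and $\sigma^2<\infty$. Then $\mathcal L(m)\ge(1-o(1))\mathcal R(\sigma^2/m)$.*

*Proof* Equip $\mathcal H_K$ with $\langle\cdot,\cdot\rangle_\lambda$, and put
$$\Sigma:=\int k_x\otimes k_x,\qquad \hat\Sigma:=\frac1m\sum_ik_{x_i}\otimes k_{x_i},\qquad D:=\hat\Sigma-\Sigma.$$
Then $\|\Sigma^{1/2}h\|_\lambda=\|h\|$, $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma^2=\mathcal N(\lambda)$. Let $U$ be $\frac1m\sum_i(f^*-f_\lambda)(x_i)k_{x_i}$ minus its mean. By (3.2), $\mathbb E\|U\|_\lambda^2\le\eta\mathcal B(\lambda)$. The normal equations read
$$(\mathrm{Id}+D)(f^{\rm LS}_{\mathbf z,\lambda}-f_\lambda)=U+\frac1m\sum_i\xi_ik_{x_i}.$$
So, given the inputs, the mean squared error is $\mathcal E_1(\lambda)+\mathcal E_2(\lambda)$, where
$$\mathcal E_1:=\|f_\lambda-f^*+(\mathrm{Id}+D)^{-1}U\|^2,\qquad \mathcal E_2:=\frac{\sigma^2}m\|\Sigma^{1/2}(\mathrm{Id}+D)^{-1}\hat\Sigma^{1/2}\|_{\rm HS}^2 .$$
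If $T$ and $\hat T$ are the true and empirical covariance operators for $\langle\cdot,\cdot\rangle_K$, then also $\mathcal E_2=\frac{\sigma^2}m\operatorname{tr}[T\hat T(\hat T+\lambda)^{-2}]$. Thus $\mathcal E_2$ is nonincreasing in $\lambda$.

Consider a sequence $\lambda\ge\lambda_0$. Then $\eta\to0$ and $\eta\mathcal N(\lambda)\to0$. Let $D_i:=k_{x_i}\otimes k_{x_i}-\Sigma$ and $\Xi:=m^{-2}\sum_{i\ne j}D_iD_j$. Since $D_i^2\preceq2m\eta\,k_{x_i}\otimes k_{x_i}+2\,\mathrm{Id}$, we have
$$\|D\|_{\rm op}^2\le2\eta(1+\|D\|_{\rm op})+2/m+\|\Xi\|_{\rm HS}.$$
Since $0\preceq\mathbb ED_1^2\preceq m\eta\Sigma$, we also have
$$\mathbb E\|\Xi\|_{\rm HS}^2\le2m^{-2}\operatorname{tr}[(\mathbb ED_1^2)^2]\le2\eta^2\mathcal N(\lambda).$$
Hence $\|D\|_{\rm op}=o_P(1)$, and $\mathcal E_1=(1+o_P(1))\mathcal B(\lambda)$.

When $\|D\|_{\rm op}\le1/2$, the Hilbert–Schmidt norm in $\mathcal E_2$ differs from $\|\Sigma^{1/2}\hat\Sigma^{1/2}\|_{\rm HS}$ by at most $3\|\Sigma^{1/2}D\|_{\rm HS}$. Here $\mathbb E\|\Sigma^{1/2}D\|^2_{\rm HS}\le\eta\mathcal N(\lambda)$. Moreover, $\|\Sigma^{1/2}\hat\Sigma^{1/2}\|_{\rm HS}^2=\frac1m\sum_i\|k_{x_i}\|^2$ has mean $\mathcal N(\lambda)$ and variance at most $\eta\mathcal N(\lambda)$. So if in addition $\lambda\to0$, then $\mathcal E_2=(1+o_P(1))\sigma^2\mathcal N(\lambda)/m$.

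Now take an arbitrary sequence $\lambda$. Passing to subsequences, there are three cases.

- If $\lambda$ is bounded away from zero, so is $\mathbb E\mathcal E_1$, whereas $\mathcal R(\sigma^2/m)\to0$.
- If $\lambda_0\le\lambda\to0$, the estimates above give $\mathcal E_1+\mathcal E_2\ge(1-o_P(1))\mathcal R(\sigma^2/m)$.
- If $\lambda<\lambda_0$, then $\mathcal E_2(\lambda)\ge\mathcal E_2(\lambda_0)\ge(1-o_P(1))\mathcal R(\sigma^2/m)$ by Lemma 4.2.

In the last two cases, Fatou's lemma gives the same bound in expectation. □

Our second main result now follows, together with its converse.

**Theorem 4.2** *Let $0<\nu_0\le1$.*

(i) *For every even noise density with finite variance there is $\varepsilon>0$, with $\nu(\varepsilon)\le\nu_0$, such that for all $K$, $\rho_X$ and $f^*\ne0$ satisfying* A1,
$$\mathcal S_\varepsilon(m)\le(1+o(1))\,\mathcal L\Big(\Big\lfloor\frac{2\nu_0^2}3m\Big\rfloor\Big),\qquad \mathcal S_\varepsilon(m)\le\Big(\frac3{2\nu_0^2}+o(1)\Big)\mathcal L(m).$$
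*Both bounds are met by a sequence of regularization parameters for which the fraction of support vectors tends to $\nu(\varepsilon)$ in probability.*

(ii) *Let $K\equiv1$ and $f^*\equiv1$, so that $\mathcal L(m)=\sigma^2/(m+\sigma^2)$. For every $\zeta>0$ there is an even noise density with finite variance such that*
$$\liminf_{m\to\infty}\ \inf_{\varepsilon:\,\nu(\varepsilon)\le\nu_0}\frac{\mathcal S_\varepsilon(m)}{\mathcal L(m)}\ge\frac3{2\nu_0^2}-\zeta .$$

*Proof* (i) Take $\varepsilon$ from Theorem 2.1, and take $\lambda$ from Lemma 4.2 with $t=\tau^2$. By Theorem 4.1, the error of $f_{\mathbf z,a\lambda/2}$ is
$$(1+o(1))\mathcal R(\tau^2/m)\le(1+o(1))\,\mathcal R\Big(\frac{3\sigma^2}{2\nu_0^2m}\Big),$$
and its fraction of support vectors tends to $\nu(\varepsilon)$. Both bounds follow from Proposition 4.4 and the properties of $\mathcal R$.

(ii) We specify the noise through $\chi=\sqrt\nu$. Take a $C^1$ function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi'<0$, such that $|\chi'|\le1$ wherever $\chi^2\le\nu_0$, and such that $\chi(t)$ is a multiple of $e^{-t}$ for large $t$. The density $p$ is then continuous and positive. By letting $\chi$ approximate $(\sqrt{\nu_0}-t)_+$ on $(0,\infty)$, we can make $\sigma^2$ as close to $\nu_0^2/6$ as we wish. It therefore suffices to prove that
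$$\liminf_{m\to\infty} m\,\mathbb E(f_{\mathbf z,\lambda_m}-1)^2\ge1/4 \tag{4.14}$$
for arbitrary sequences $\lambda_m>0$ and $\varepsilon_m$ with $\nu(\varepsilon_m)\le\nu_0$.

Passing to a subsequence, let $\varepsilon_m\to\varepsilon\in[0,\infty]$ and $2\sqrt m\lambda_m\to c\in[0,\infty]$. Let $\psi^{(m)}$ be the derivative of ILF with width $\varepsilon_m$. For fixed $t$, strict convexity gives, almost surely,
$$\sqrt m(f_{\mathbf z,\lambda_m}-1)\le t\iff\frac1{\sqrt m}\sum_i\psi^{(m)}\Big(\xi_i-\frac t{\sqrt m}\Big)\le2\sqrt m\lambda_m\Big(1+\frac t{\sqrt m}\Big).$$

Suppose $\varepsilon<\infty$. By the central limit theorem, the normalized sum tends in law to a normal variable with mean $-at$ and variance $\nu(\varepsilon)$, where $a=2p(\varepsilon)$. So $\sqrt m(f_{\mathbf z,\lambda_m}-1)$ either tends to $-\infty$ in probability or is asymptotically normal with variance $\tau^2$. By (2.5), $\tau^2\ge1/4$, and Fatou's lemma gives (4.14).

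Suppose $\varepsilon=\infty$, and fix $t<0$. The variable $\psi^{(m)}(\xi-t/\sqrt m)$ takes each of the values $\pm1$ with probability $\frac12\nu(\varepsilon_m)(1+O(m^{-1/2}))$. Its squared Hellinger distance from $\psi^{(m)}(\xi)$ is thus $O(\nu(\varepsilon_m)/m)=o(1/m)$. So the total variation distance between the two $m$-fold product laws tends to zero. By symmetry, the normalized sum is nonpositive with probability at least $1/2-o(1)$. The lower limit in (4.14) is therefore at least $t^2/2$, and $t$ is arbitrary. □

The parameters in Theorem 4.2 depend on the unknown distribution. They can be chosen from the data as follows. Draw standard exponential variables $\varepsilon_1,\varepsilon_2,\dots$ independently, once and for all, and hold out $\lceil m/\log m\rceil$ samples. On the other samples, run SVMR with all widths $\varepsilon_k$, $k\le\log m$, and all regularization parameters $(1+1/\log m)^{-i}$, $0\le i\le\log^3m$. Project the values of each solution onto $[-\log m,\log m]$. Let $\tilde f$ be the candidate with the least squared error on the held-out samples.

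**Corollary 4.1** *Assume* A1, *$f^*\neq0$ and $\sigma^2<\infty$. For almost every sequence $(\varepsilon_k)$,*
$$\mathbb E\|\tilde f-f^*\|^2\le\big(\tfrac32+o(1)\big)\mathcal L(m)+O\big(m^{-1}\log^8m\big).$$

*Proof* Almost surely, some $\varepsilon_k$ lies in the set of Theorem 2.1 for $\nu_0=1$. A sequence satisfying A3 has $m\lambda^\gamma\to\infty$, so $a\lambda/2$ eventually lies within the range of the grid. Rounding it to the grid preserves A3 and changes $\mathcal B$ and $\mathcal N$ by factors $1+o(1)$. For large $m$, the projection does not increase the error. So one of the candidates $f_j$ has mean squared error at most $(\frac32+o(1))\mathcal L(m)$.

Condition on the candidates, and let $E_j:=\|f_j-f^*\|^2$. Let $\hat E_j$ be the held-out mean squared error of $f_j$ minus that of $f^*$. It has mean $E_j$ and variance at most $CE_jm^{-1}\log^3m$. Put $\zeta:=1/\log m$ and $Y_j:=(|\hat E_j-E_j|-\zeta E_j)_+$. The inequality $(x-c)_+\le x^2/(4c)$ gives $\mathbb EY_j\le Cm^{-1}\log^4m$. Finally,
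$$(1-\zeta)\|\tilde f-f^*\|^2\le(1+\zeta)\min_jE_j+2\sum_jY_j,$$
and there are $O(\log^4m)$ candidates. □

*Remark* With $\nu_0=1$, Theorem 4.2 gives (1.4). Its proof shows that $2/3$ may be replaced by $\sigma^2/\tau^2$ for any loss satisfying A2. Under uniform noise, for instance, SVMR with a suitable tube matches LSR run on any prescribed multiple of the sample size. By Proposition 2.1, Theorem 4.1 also covers Huber's loss and other convex Lipschitz losses, an extension raised in [18].

Two limitations should be kept in mind. The results are asymptotic for each fixed problem, and the terms $o(1)$ are not claimed to be uniform. They also rely on the model (1.1), whereas the bounds of [18] allow the noise to be asymmetric and to depend on $x$. Without symmetry, SVMR and LSR in general estimate different functions.
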